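\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}

\title{A parity proof that idealness is hard to test with a filter oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A \emph{filter oracle} reports whether a queried set contains a member of an unknown clutter. We give a short proof of a lower bound stated by Abdi, Cornu\'ejols, Guenin and Tun\c{c}el: for $n\geq 2$, testing idealness over $2n$ elements takes at least $2^n$ oracle calls in the worst case. The proof counts ideal clutters modulo $2$, and uses nothing about idealness beyond its definition.
\end{abstract}

\paragraph{Background}
A \emph{clutter} $\mathcal{C}$ over a finite \emph{ground set} $V$ is a family of pairwise incomparable subsets of $V$, its \emph{members}~\cite{EF}. Write $x(C):=\sum_{u\in C}x_u$. The clutter is \emph{ideal} if all vertices of the polyhedron
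$$Q(\mathcal{C}):=\{x\in\mathbb{R}^V_{\geq 0}: x(C)\geq 1~\forall C\in\mathcal{C}\}$$
are integral~\cite{CN,Lehman79}.

When the members are listed explicitly, recognizing ideal clutters is co-NP-complete~\cite{DFZ}. In the \emph{filter oracle} model, an algorithm is told only $V$, and each call to the oracle reveals whether a set $X\subseteq V$ of its choice contains a member. Our algorithms are deterministic, and may choose each query in light of the earlier answers. Seymour~\cite{Seymour90} deduced from a theorem of Lehman~\cite{Lehman90} that non-idealness has short certificates in this model too.

Abdi, Cornu\'ejols, Guenin and Tun\c{c}el showed that exponentially many calls are nevertheless needed. For $2n$ elements, their preprint~\cite{ACGTpre} states the bound $2^n$, and the journal version~\cite{ACGT} states $2^{n-1}$. They obtain their ideal clutters from the theory of cuboids~\cite{ACGL}, together with a theorem of Cornu\'ejols and Lee~\cite{CL} on subsets of the hypercube whose complement induces a graph of maximum degree at most two.

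In this note we prove the bound $2^n$ without these tools. The only clutter that we need to show ideal consists of $n$ disjoint pairs. We keep from~\cite{ACGTpre} the partition of the ground set into pairs, and the triangle as the obstruction to idealness. Unlike there, the pairs are themselves members, as in the reduction of ideal $0,\pm1$ matrices to ideal $0,1$ matrices~\cite{Guenin,NS}.

The counting principle is classical. A Boolean function that accepts an odd number of inputs cannot be evaluated, in the worst case, without reading every variable, and symmetry can be used to find the parity. These ideas go back to Best, van Emde Boas and Lenstra~\cite{BEL} and to Rivest and Vuillemin~\cite{RV}; see also~\cite[\S1.6 and \S2.3]{LY}. We prove what we need of them below. Our contribution is a collection of clutters for which exchanging two elements settles the parity.

\paragraph{The result}
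Every clutter over two elements is ideal, so no calls are needed when $n=1$, and that case must be excluded. (The argument of~\cite{ACGTpre} takes $n\geq 3$.)

\begin{theorem}\label{main}
Let $n\geq 2$. Every algorithm that tests idealness of clutters over $2n$ elements through a filter oracle makes at least $2^n$ calls on some input.
\end{theorem}

\begin{proof}
Partition the ground set into pairs $P_1,\ldots,P_n$, with $P_1=\{a,b\}$. A \emph{transversal} is a set with exactly one element in each pair; there are $2^n$ of them. As $n\geq 2$, every family $\mathcal{S}$ of transversals gives a clutter
$$\mathcal{C}_{\mathcal{S}}:=\{P_1,\ldots,P_n\}\cup\mathcal{S}.$$
Call $\mathcal{S}$ \emph{good} if $\mathcal{C}_{\mathcal{S}}$ is ideal. The theorem follows from two claims.

\medskip\noindent\textbf{Claim 1.} \emph{The number of good families is odd.}

\smallskip
Exchanging $a$ and $b$ preserves goodness, so it pairs off the good families that it does not fix. The empty family is fixed. It is also good, since $Q(\mathcal{C}_\emptyset)$ is a product of copies of the integral polyhedron $\{(y,z)\in\mathbb{R}^2_{\geq0}:y+z\geq1\}$. It remains to show that no other fixed family $\mathcal{S}$ is good.

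Such a family contains $R\cup\{a\}$ and $R\cup\{b\}$ for some set $R$ disjoint from $P_1$. Let $c$ be the element of $R\cap P_2$, and consider the equations
$$x(R\cup\{a\})=x(R\cup\{b\})=1,\qquad x(P_i)=1~~\forall i,\qquad x_u=0~~\forall u\in R-\{c\}.$$
They give $x_a+x_b=x_a+x_c=x_b+x_c=1$, and so have a unique solution, which is $\frac12$ on $P_1\cup P_2$ and $0$ or $1$ elsewhere. This point lies in $Q(\mathcal{C}_{\mathcal{S}})$, because every transversal meets both $P_1$ and $P_2$. Being determined by tight constraints, it is a fractional vertex, so $\mathcal{S}$ is not good.

\medskip\noindent\textbf{Claim 2.} \emph{If some algorithm tests idealness with fewer than $2^n$ calls on every input, then the number of good families is even.}

\smallskip
A set that is not a transversal either contains a pair, or contains none and is too small to contain a transversal. In both cases the oracle's answer does not depend on $\mathcal{S}$. A transversal contains a member of $\mathcal{C}_{\mathcal{S}}$ if and only if it belongs to $\mathcal{S}$. Thus adding a transversal $T$ to $\mathcal{S}$, or removing it, changes the answer at $T$ alone.

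Fix an ordering of the transversals. Given $\mathcal{S}$, let $T$ be the first transversal that the algorithm does not query on input $\mathcal{C}_{\mathcal{S}}$, and let $\mathcal{S}':=\mathcal{S}\mathbin{\triangle}\{T\}$. The runs on $\mathcal{C}_{\mathcal{S}}$ and $\mathcal{C}_{\mathcal{S}'}$ are identical, so they have the same output and the same first unqueried transversal. Hence $\mathcal{S}\mapsto\mathcal{S}'$ is an involution without fixed points that preserves goodness, and it pairs off all the good families.
\end{proof}

The second theorem of~\cite{ACGTpre} follows in the same way. For disjoint $I,J\subseteq V$, \emph{deleting} $I$ and \emph{contracting} $J$ produces the clutter over $V-(I\cup J)$ formed by the minimal sets $C-J$, where $C$ ranges over the members disjoint from $I$. Any such clutter is a \emph{minor}. We write $\Delta_3$ for the triangle $\{\{a,b\},\{a,c\},\{b,c\}\}$, up to relabeling.

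\begin{theorem}\label{delta}
Let $n\geq 2$. Every algorithm that tests clutters over $2n$ elements for a $\Delta_3$ minor through a filter oracle makes at least $2^n$ calls on some input.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{main}, now calling $\mathcal{S}$ good if $\mathcal{C}_{\mathcal{S}}$ has no $\Delta_3$ minor. Only the fixed families in Claim~1 need a new check. The empty family is good, because having pairwise disjoint members is inherited by minors. For any other fixed family, the members contained in $R\cup\{a,b\}$ are precisely $\{a,b\}$, $R\cup\{a\}$ and $R\cup\{b\}$. Deleting all elements outside $R\cup\{a,b\}$ and contracting $R-\{c\}$ therefore gives $\Delta_3$.
\end{proof}

Finally, replacing most of the pairs by triples raises the base of the exponential from $2$ to $3^{2/3}>2.08$. Here we use the fact that every minor of an ideal clutter is ideal~\cite{Seymour77}. As $Q(\Delta_3)$ has the vertex $(\frac12,\frac12,\frac12)$, a clutter with a $\Delta_3$ minor is not ideal.

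\begin{theorem}
Let $m\geq 4$. Every algorithm that tests clutters over $m$ elements through a filter oracle, either for idealness or for a $\Delta_3$ minor, makes at least $\frac89\cdot 3^{m/3}$ calls on some input.
\end{theorem}

\begin{proof}
Choose $j\in\{1,2,3\}$ with $2j\equiv m \pmod 3$. Partition the ground set into $k\geq2$ parts $P_1,\ldots,P_k$, of which $j$ are pairs, including $P_1=\{a,b\}$, and the rest are triples. In place of transversals, use the sets that omit exactly one element from each part. Their number is
$$N:=2^j\,3^{(m-2j)/3}=(8/9)^{j/3}\,3^{m/3}\geq \tfrac89\cdot3^{m/3}.$$
Each of them has size $m-k$, meets every part, and contains no part, so $\mathcal{C}_{\mathcal{S}}:=\{P_1,\ldots,P_k\}\cup\mathcal{S}$ is again a clutter. Every other set contains a part or has size less than $m-k$, so Claim~2 holds with $N$ in place of $2^n$.

As for Claim~1, $\mathcal{C}_\emptyset$ has no $\Delta_3$ minor, and it is ideal because $Q(\mathcal{C}_\emptyset)$ is a product of polyhedra whose vertices are unit vectors. Any other fixed family gives a $\Delta_3$ minor exactly as in Theorem~\ref{delta}, with $c$ any element of $R$, and hence a non-ideal clutter. So Claim~1 holds for both properties.
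\end{proof}

\end{document}
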